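# Representative Subset Selection with Aging Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Representative subset selection (RSS) over sliding windows limits the age of each selected element and, separately, the total cost of the selection. We merge the two limits by letting costs grow with age, according to an arbitrary nondecreasing rule that is revealed only at query time. We ask whether one small summary of a stream can serve all such rules. Consider a monotone submodular utility whose nonzero singleton values lie in a known range $[1,\Phi]$, and $d$ knapsacks with positive integer costs and budget $k$. For every $\eta\in[1/\log k,1]$, our deterministic KnapAge framework stores $O(dk^{1+\eta}\log(k\Phi))$ elements and answers every query within a factor $O(d+\log(2/\eta))$ of the optimum. Conversely, for small $\eta$, every randomized algorithm that answers from a buffer of $k^{1+\eta}$ elements loses a factor $\Omega(\sqrt{\log(1/\eta)}/\log\log(1/\eta))$, even for one knapsack with unit costs. Thus, for fixed $d$ and polynomially bounded $\Phi$, a constant factor is attainable with every memory exponent above one, but not with memory $k^{1+o(1)}$. With memory $k\,\mathrm{polylog}\,k$, the optimal loss is $(\log\log k)^{\Theta(1)}$.**

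***Index Terms*—Data summarization; submodular maximization; data stream; time decay; lower bound**

## I. Introduction

Representative subset selection (RSS) summarizes a stream by a few elements of high submodular utility. Wang, Li, and Tan [1] require these elements to lie in a sliding window and to satisfy $d$ knapsack constraints. For small costs, their KnapWindow framework is $\frac{1-\varepsilon}{1+d}$-approximate, and a later version gives up a factor of two to keep fewer checkpoints [2]. Under a cardinality constraint, constant ratios are known over sliding windows with memory nearly linear in the solution size [3], [4]. In append-only streams, the optimal ratio $\frac12-\varepsilon$ was recently attained for one knapsack [5]. These results leave two needs unmet.

First, age cannot be traded against cost. An element keeps its original cost until it expires, and the same is true when elements have individual lifespans [6]. A user may instead accept a few old elements, provided that they consume more of the budget. A limit on the total age of the representatives is an example.

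Second, different users treat age differently, and their preferences may be unknown while the stream is processed. For sums, Cohen and Strauss [7] showed that this causes no difficulty: a sliding-window sketch also answers queries under any other decay function. Time decay has also been studied for coresets [8]. For RSS, however, we know of no result on costs that grow with age. With unit costs and budget $k$, applying a sliding-window algorithm to each scale of the aged costs loses a factor $O(\log k)$, because the optimum may draw equally on all scales.

We therefore ask: *can one small summary give a constant-factor solution under every rule for aging the costs?*

**Our Contribution.** The answer depends on whether the memory exponent exceeds one. We assume positive integer costs, budget $k$, and nonzero singleton utilities in a known range $[1,\Phi]$.

- The KnapAge framework loses a factor $O(d+\log(2/\eta))$ and stores $O(dk^{1+\eta}\log(k\Phi))$ elements, regardless of the stream length (Theorems 3 and 4). For fixed $\eta$, it retains the $\Omega(1/d)$ ratio of [1] for all aging rules at once. With $O(dk\log(k\Phi))$ elements, its loss is $O(d+\log\log k)$.
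- For unit costs, the summary contains a substitute for *every* set of at most $k$ elements. The substitute is no older, element by element, and has comparable utility (Corollary 1).
- Any algorithm that answers from a buffer of $k^{1+o(1)}$ elements has unbounded loss, even for $d=1$ and unit costs. With $k\,\mathrm{polylog}\,k$ elements, the loss is $\Omega(\sqrt{\log\log k}/\log\log\log k)$ (Theorem 5). So, in contrast to sums, serving all aging rules is strictly harder than serving sliding windows.

The algorithm builds on threshold selection [9], [10] and on checkpoints placed according to utility [3], [4], [11]. Its new step is to use a checkpoint to divide the unknown aging rule into two simpler rules. The lower bound adapts the truncated rank functions of Balcan and Harvey [12], and the idea of hiding useful elements among decoys from lower bounds for composable coresets [13].

Our results are theoretical and the constants are not optimized. For one fixed window, the earlier algorithms have much better constants.

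## II. Problem Formulation

**Data Streams.** Distinct elements $v_1,v_2,\ldots$ arrive in arbitrary order and are read once. We write $V_{x,y}=\{v_x,\ldots,v_y\}$. At time $t$, the *age* of $v_i$ is $t-i$. Logarithms are to base two unless written $\ln$.

The utility $f$ is given by a value oracle and has $f(\varnothing)=0$. Write $f(T\mid S)=f(S\cup T)-f(S)$. We assume that $f$ is monotone and submodular, i.e., $f(v\mid S)\ge f(v\mid T)\ge0$ whenever $S\subseteq T$. Every nonzero singleton utility lies in $[1,\Phi]$, where $\Phi$ is known. Costs, prices, and weights extend to sets by summation.

**RSS with Aging Costs.** Each element has costs $c_1(v),\ldots,c_d(v)\in\{1,\ldots,k\}$, where $k\ge2$ is the budget of each knapsack.

**Definition 1** (Aging Rule). *An aging rule is a nondecreasing function $g:\{0,1,2,\ldots\}\to[1,\infty]$. A set $S\subseteq V_{1,t}$ is feasible for $g$ at time $t$ if*
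$$\sum_{v_i\in S}g(t-i)\,c_j(v_i)\le k\qquad\text{for all }j\in[d].$$

Let $\mathrm{OPT}$ be the largest utility of a feasible set. An algorithm has *loss* $\alpha$ if, given any rule $g$ at any time $t$, it returns a feasible set of utility at least $\mathrm{OPT}/\alpha$. For randomized algorithms, we require this in expectation for each fixed stream and query.

The sliding window of [1] is the rule that equals $1$ on ages below $W$ and $\infty$ afterwards. With unit costs, the rule $g(a)=1+a/W$ limits both the number and the total age of the representatives.

Let $c(v)=\max_jc_j(v)$. For a given query, the *aged cost* of $v_i$ is $\hat c(v_i)=g(t-i)c(v_i)$. Every feasible set has aged cost at most $dk$, and every set of aged cost at most $k$ is feasible.

Two modeling choices prevent trivial impossibility results. If real costs could increase strictly along the stream, a rule could make any one element the only feasible one. If each knapsack had its own rule, even constant rules could single out any member of an antichain in $\{1,2\}^d$, forcing memory exponential in $d$.

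## III. The KnapAge Framework

**Overview.** Once $g$ is rounded to powers of two, a query cuts the stream into consecutive periods, with lower prices in later periods. One threshold computation would suffice if the boundaries of the periods were known.

The SplitStream algorithm handles unknown boundaries. It repeatedly collects a target utility at the lowest price and remembers where its last successful attempt began. There are three possibilities for this checkpoint.

1. It lies in the last period. Then the attempt used the correct price and is a good solution.
2. It lies in the first period. Then the later periods contain little utility.
3. It lies in between. Then it divides the problem into two problems with fewer periods.

The resulting recursion has size $2^{O(r)}$ for $r$ periods, and its loss does not depend on $r$. KnapAge applies it to groups of periods. Older groups can be larger, because fewer of their elements fit in the budget.

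**The SplitStream Algorithm.** Fix $r\ge2$, price functions $p_1\ge p_2\ge\cdots\ge p_r$ with values in $(0,\infty]$, and positive targets $\tau_1,\ldots,\tau_r$. For $D\subseteq[r]$, let $\tau(D)=\sum_{i\in D}\tau_i$. We write $[a,b]=\{a,\ldots,b\}$.

The procedure $\mathrm{Run}(B,p,\tau)$ starts with $R=\varnothing$ and adds an arriving element $v$ whenever $f(v\mid B\cup R)\ge p(v)$. It becomes *complete*, and stops examining elements, as soon as $f(R\mid B)\ge\tau$. We identify a run with its set $R$. Let $R^-$ be $R$ without its last element if the run is complete, and $R$ otherwise. Then
$$p(R)\le f(R\mid B),\qquad f(R^-\mid B)<\tau,\qquad f(v\mid B\cup R^-)\le p(v).\tag{1}$$
The last inequality holds for every examined element $v$, except possibly the one that completed the run.

An instance $\mathcal K(B,a,b)$ of SplitStream has a base set $B$ and indices $1\le a<b\le r$. Alg. 1 gives its pseudo-code. It keeps one run $R_0$ at its highest price. At its lowest price, it keeps the last complete run $R_1$ and the current run $R_2$. It also keeps child instances, all with smaller values of $b-a$.

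**Algorithm 1** SplitStream, instance $\mathcal K(B,a,b)$

```
Input: base B, indices a < b, stream v_x, v_{x+1}, ...
 1: τ ← τ([a,b]);  R0 ← Run(B, p_a, τ);  R1 ← nil;  C1 ← ∅
 2: start a left child K(B,a,s) for every a < s < b
 3: Restart()
 4: for t ← x, x+1, ... do
 5:     feed v_t to R0, R2, the left children, and all of C1 and C2
 6:     if R2 is complete then
 7:         (R1, C1) ← (R2, C2);  Restart()

 8: procedure Restart()      // new objects begin with the next element
 9:     R2 ← Run(B, p_b, τ);  C2 ← ∅
10:     for every a < s < b and every candidate S' of K(B,a,s) do
11:         add a new right child K(B ∪ S', s, b) to C2
```

The *candidates* of an instance are the following sets:

- $\varnothing$ and $R_0$;
- if $R_1$ exists, $R_1$ and the singleton of its last element;
- $S'\cup S''$, for every right child $\mathcal K(B\cup S',s,b)\in C_1$ and every candidate $S''$ of that child.

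Theorems 1 and 2 give the guarantee and the size of an instance. Define
$$\sigma(a,b)=\sum_{i=a}^{b-1}(\tau_i+\tau_{i+1}).$$
Then $\tau([a,b])\le\sigma(a,b)\le2\tau([a,b])$, and $\sigma(a,b)=\sigma(a,s)+\sigma(s,b)$ for $a<s<b$.

**Theorem 1.** *Suppose $\mathcal K(B,a,b)$ has processed the possibly empty substream $V_{x,y}$. Let the labeling $\ell:V_{x,y}\to[a,b]$ be nondecreasing in arrival time, and put $p(v)=p_{\ell(v)}(v)$. There are a candidate $S$ and a set $D\subseteq[a,b]$ such that*

*(i) $p(S)\le f(S\mid B)$ and $\tau(D)\le f(S\mid B)$;*

*(ii) $f(X\mid B\cup S)\le p(X)+4\sigma(a,b)$ for every $X\subseteq V_{x,y}$ that has no element with a label in $D$.*

*Proof.* We use induction on $b-a$. Let $\tau=\tau([a,b])$. Call a candidate $S$ *good* if $f(S\mid B)\ge\max\{\tau,p(S)\}$. A good candidate satisfies the theorem with $D=[a,b]$, so assume that there is none. Since $p\le p_a$, it follows from (1) that $R_0$ is incomplete.

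If $R_1$ does not exist, the incomplete run $R_2$ has examined all of $V_{x,y}$ at price $p_b\le p$. By (1), $f(X\mid B)\le\tau+p(X)$ for every $X\subseteq V_{x,y}$. We take $S=D=\varnothing$.

Otherwise, let $v_z$ be the first element examined by $R_1$, let $e$ be its last element, and put $s=\ell(v_z)$. If $s=b$, then $p=p_b$ on $R_1$ and $R_1$ is good. Hence $s<b$.

*Case $s=a$.* All elements before $v_z$ have label $a$, so $R_0$ examined them at price $p$. All remaining elements were examined by $R_1$ or $R_2$ at price $p_b\le p$. Let $G=R_0\cup R_1^-\cup R_2$, and add $e$ to $G$ if $f(e\mid B)<\tau$. If $e$ is not added, then $f(e\mid B)<p(e)$, because $\{e\}$ is not good.

By (1) and submodularity, $f(G\mid B)\le4\tau$ and $f(v\mid B\cup G)\le p(v)$ for every $v\in V_{x,y}$. Thus $f(X\mid B)\le4\tau+p(X)$, and we again take $S=D=\varnothing$. The argument so far settles the base case $b-a=1$.

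*Case $a<s<b$.* The labels on $V_{x,z-1}$ lie in $[a,s]$. Apply the induction hypothesis to the left child $\mathcal K(B,a,s)$ as it stood just before $v_z$ arrived, obtaining $S'$ and $D'$. The call to Restart that created $R_1$ also created the right child $\mathcal K(B\cup S',s,b)$, which is now in $C_1$. This child has processed $V_{z,y}$, whose labels lie in $[s,b]$. The induction hypothesis gives $S''$ and $D''$ for it.

Take $S=S'\cup S''$ and $D=D'\cup D''$. Property (i) follows from
$$f(S\mid B)=f(S'\mid B)+f(S''\mid B\cup S').$$
For (ii), submodularity gives
$$\begin{aligned}f(X\mid B\cup S)&\le f(X\cap V_{x,z-1}\mid B\cup S')+f(X\cap V_{z,y}\mid B\cup S'\cup S'')\\&\le p(X)+4\sigma(a,s)+4\sigma(s,b)=p(X)+4\sigma(a,b).\qquad\blacksquare\end{aligned}$$

**Theorem 2.** *Suppose all prices are at least $p_{\min}>0$, and let $\rho=1+\tau([r])/p_{\min}$. At any time, $\mathcal K(\varnothing,1,r)$ and its descendants comprise at most $64^r$ instances. Each stores at most $(r+1)\rho$ elements and makes $O(1)$ oracle calls per arrival.*

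*Proof.* Consider instances with $b-a=n$. Let $N_n$ be the largest number of candidates of such an instance. Let $T_n$ be the largest number of its descendants, counting itself. Then
$$N_n\le4+\sum_{i=1}^{n-1}N_iN_{n-i},\qquad T_n\le1+\sum_{i=1}^{n-1}(T_i+2N_iT_{n-i}).$$
By induction, both are at most $U_n$, where $U_1=4$ and $U_n=4\sum_{i=1}^{n-1}U_iU_{n-i}$. This is a Catalan recurrence, with solution $U_n=4^{2n-1}\frac1n\binom{2n-2}{n-1}\le64^n$.

A run holds at most $\rho$ elements, since each added element gains at least $p_{\min}$. By induction on $b-a$, a candidate of $\mathcal K(B,a,b)$ has at most $(b-a)\rho$ elements. By induction from the root, every base therefore satisfies $|B|\le(a-1)\rho\le(r-2)\rho$. An instance stores its base and three runs, and it updates at most two runs per arrival. $\blacksquare$

**The KnapAge Framework.** Fix $\eta\in[1/\log k,1]$. For a given query, the *level* of $v_i$ is $\lambda(v_i)=\lfloor\log g(t-i)\rfloor$, which may be infinite. Only elements of level at most $\log k$ can be feasible.

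We divide the levels into consecutive groups, starting at level $0$ and continuing until all levels up to $\log k$ are covered. The group starting at $h$ consists of the $r-1$ levels $h,\ldots,h+r-2$, where
$$r=2+\left\lfloor\frac{h+\eta\log k}{9}\right\rfloor.\tag{2}$$
The quantity $h+\eta\log k$ grows by a factor of at least $10/9$ from one group to the next, and it stays in $[\eta\log k,\,2\log k]$. Hence the number of groups is
$$J\le1+\log_{10/9}(2/\eta).$$

For an estimate $\phi$ of $\mathrm{OPT}$, put $\theta=\phi/(8dk)$ and $\psi=\phi/(4J)$. Within a group, the index $i\ge2$ represents level $h+r-i$, and index $1$ represents everything older than the group. We set $p_1\equiv\infty$ and, for $i\ge2$,
$$p_i(v)=\begin{cases}\theta\,2^{h+r-i}c(v)&\text{if }2^{h+r-i+1}c(v)\le k,\\ \infty&\text{otherwise.}\end{cases}\tag{3}$$
These prices are nonincreasing in $i$.

Alg. 2 presents the framework. Its post-processing uses the cost-effective greedy algorithm of Leskovec et al. [14], which is $\frac12(1-1/e)$-approximate for monotone submodular maximization under one knapsack constraint.

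**Algorithm 2** KnapAge

```
Input: stream v_1, v_2, ..., parameter η
 1: for every power of two φ in [1, kΦ] and every group (h, r) do
 2:     for all positive integers n_1, ..., n_r with sum at most 2r do
 3:         start K(∅,1,r) with prices (3) and τ_i = n_i·ψ/(64r)
 4: for t ← 1, 2, ... do
 5:     feed v_t to every instance started in Line 3
 6:     if f({v_t}) > 0 then Table[c(v_t), ⌊log f({v_t})⌋] ← v_t
 7:     // post-processing for a query g at time t
 8:     Q_t ← all elements stored in the instances and in Table
 9:     S_t ← greedy solution on Q_t subject to ĉ(S_t) ≤ k
```

Theorems 3 and 4 give the approximation ratio and the complexity of KnapAge.

**Theorem 3.** *For every time $t$ and aging rule $g$, the set $Q_t$ has a subset of aged cost at most $k$ and utility at least $\mathrm{OPT}/(64d+2080J)$. Hence KnapAge has loss $O(d+\log(2/\eta))$.*

*Proof.* Assume $\mathrm{OPT}>0$, so that $\mathrm{OPT}\in[1,k\Phi]$. Choose the estimate with $\phi\le\mathrm{OPT}<2\phi$, and fix an optimal set.

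*Large elements.* At most $d$ elements of the optimal set have aged cost above $k/2$, since each of them uses more than half of some knapsack. If their joint utility is at least $\mathrm{OPT}/2$, one of them has utility at least $\mathrm{OPT}/(2d)$. Its table entry holds an element that is no older, has the same value of $c$, and has utility at least $\mathrm{OPT}/(4d)$. This singleton suffices.

Otherwise, the remaining optimal elements form a set $O$ with $f(O)\ge\phi/2$ and $\hat c(O)\le dk$.

*Choosing a group.* For $v\in O$, let $\omega(v)$ be its marginal gain with respect to the earlier elements of $O$. Then $\omega(O)=f(O)$, and $\omega(X)\le f(X)$ for every $X\subseteq O$. Moreover,
$$\omega(O)-2\theta\hat c(O)\ge\phi/2-\phi/4=J\psi.$$
So, for some group $(h,r)$, the set $O'$ of elements of $O$ with levels in that group satisfies
$$w:=\omega(O')\ge\psi+2\theta\hat c(O').\tag{4}$$

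Label each stream element by $\ell(v)=\min\{r,\max\{1,h+r-\lambda(v)\}\}$. The labels are nondecreasing in arrival time. Put $p(v)=p_{\ell(v)}(v)$.

For $v\in O'$, we have $2^{\lambda(v)}c(v)\le\hat c(v)\le k/2$, so $p(v)\le\theta\hat c(v)$. Hence $p(O')\le w/2$ by (4). Conversely, every stream element of finite price has $\ell(v)\ge2$, and thus $\lambda(v)\le h+r-\ell(v)$. By (3), such an element satisfies
$$\hat c(v)\le k\qquad\text{and}\qquad\hat c(v)\le2p(v)/\theta.\tag{5}$$

*Choosing the targets.* Let $w_i$ be the $\omega$-weight of the elements of $O'$ with label $i$, and set $n_i=1+\lfloor rw_i/w\rfloor$. These integers sum to at most $2r$, so Line 3 starts the corresponding instance. Its targets satisfy
$$w_i\le\frac{64w}{\psi}\tau_i,\qquad4\sigma(1,r)\le8\tau([r])\le\frac\psi4\le\frac w4.$$
Take $S$ and $D$ from Theorem 1, and let $X$ consist of the elements of $O'$ with labels outside $D$. Since $\tau(D)\le f(S)$,
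$$w-\frac{64w}{\psi}f(S)\le\omega(X)\le f(X)\le f(S)+\frac w2+\frac w4.$$
As $w\ge\psi$, this gives $w/4\le65(w/\psi)f(S)$. Therefore $f(S)\ge\psi/260=\phi/(1040J)$.

*Meeting the budget.* We have $p(S)\le f(S)$. By (5), each element of $S$ has aged cost at most $k$, and $\hat c(S)\le16dkf(S)/\phi$. Start from the singletons of $S$, and merge two parts whenever both have aged cost at most $k/2$. This leaves at most $1+32df(S)/\phi$ parts, each of aged cost at most $k$. By subadditivity, one part has utility at least
$$\frac{f(S)}{1+32df(S)/\phi}\ge\frac{\phi}{1040J+32d}\ge\frac{\mathrm{OPT}}{2080J+64d}.\qquad\blacksquare$$

**Theorem 4.** *KnapAge makes one pass, stores $O(dk^{1+\eta}\log(k\Phi))$ elements and numbers, and makes $O(k^{1+\eta}\log(k\Phi))$ oracle calls per arrival. A query takes time polynomial in the size of the summary.*

*Proof.* Fix $\phi$ and a group $(h,r)$. There are $\binom{2r}{r}\le4^r$ target vectors. In Theorem 2 we may take $p_{\min}=\theta2^h$, and we have $\tau([r])\le\psi/32$. Thus
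$$\rho\le1+\frac{dk}{16J2^h}.$$
Since $r+1\le2^r$, the group uses at most $2^{8r}$ instances and $2^{9r}\rho$ elements. By (2), $2^{9r}\le2^{18}2^hk^\eta$.

The values $2^h$ sum to at most $2k$ over the $J$ groups. Each estimate therefore needs $O(k^{1+\eta})$ instances and $O(dk^{1+\eta})$ elements. There are $O(\log(k\Phi))$ estimates, and the table has $O(k\log(2\Phi))$ entries. $\blacksquare$

Taking $\eta=1/\log k$ gives loss $O(d+\log\log k)$ with $O(dk\log(k\Phi))$ elements.

**Other Recency Constraints.** Say that $S$ is *no older than* $O$ if $|S|\le|O|$ and, for each $i\le|S|$, the $i$-th oldest element of $S$ is no older than the $i$-th oldest element of $O$. Such a set inherits from $O$ every constraint that is preserved by deleting elements and by replacing them with newer ones. An example is any collection of quotas of the form "at most $q$ elements older than $W$."

**Corollary 1.** *Run KnapAge with $d=1$, unit costs, and budget $2k$. For every $O\subseteq V_{1,t}$ with $|O|\le k$, some $S\subseteq Q_t$ is no older than $O$ and has $f(S)=\Omega(f(O)/\log(2/\eta))$.*

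*Proof.* Assume $O\ne\varnothing$. Let $a_1>\cdots>a_n$ be its ages, and put $a_{n+1}=-1$. Let $E_i$ contain the elements of $Q_t$ with ages in $(a_{i+1},a_1]$. The sets $S\subseteq E_n$ with $|S\cap E_i|\le i$ for all $i$ form a laminar matroid, and each of them is no older than $O$.

For a probability vector $y$ on $[n]$, define
$$g(a)=1+k\sum_{i:\,a>a_{i+1}}\frac{y_i}{i}\quad\text{for }a\le a_1,\qquad g(a)=\infty\quad\text{for }a>a_1.$$
This is an aging rule under which $O$ costs $n+k\le2k$. Put $\alpha=64+2080J$. By Theorem 3, some $S\subseteq E_n$ has $f(S)\ge f(O)/\alpha$ and $\sum_iy_i|S\cap E_i|/i\le2$.

By the minimax theorem, there is a distribution over subsets of $E_n$ of utility at least $f(O)/\alpha$ such that $\mathbb E|S\cap E_i|\le2i$ for all $i$. Replace $S$ by $\varnothing$ with probability $1/2$. The inclusion probabilities now lie in the matroid polytope. For any random set $S$ with this property, some independent set has utility at least $(1-1/e)\mathbb Ef(S)$ [15]. This is at least $(1-1/e)f(O)/(2\alpha)$. $\blacksquare$

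## IV. A Lower Bound

An *$M$-buffer algorithm* holds at most $M$ elements and must answer with a subset of them. It cannot recover an element that it has discarded. It may be randomized, know $f$ in advance, and use unlimited time and auxiliary memory.

**Theorem 5.** *There is a constant $\eta_0>0$ such that, for $1/\log k\le\eta\le\eta_0$, every $k^{1+\eta}$-buffer algorithm has loss*
$$\Omega\!\left(\frac{\sqrt{\log(1/\eta)}}{\log\log(1/\eta)}\right).$$
*This holds for $d=1$, unit costs, $\Phi=k$, and streams of length at most $k^2$.*

The hard stream has $m$ phases. Each phase offers many alternatives, and a random key determines the useful one only after the phase has passed. The query encodes the keys of later phases by making certain batches of earlier phases cheap. The utility is designed so that, within the cheap batches, the other alternatives of all phases are largely redundant with one another.

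**Parameters.** Let $m$ be the largest integer with $m^{6m}\le1/(2\eta)$, and choose $\eta_0$ so that $m\ge128$. Put
$$L=\lceil\sqrt{m/\ln m}\rceil,\qquad\beta=2L(1+\ln(2m)),$$
and, for $j\in[m]$,
$$s_j=\lceil\eta\log k\rceil\,m^{6(m-j)},\qquad r_j=m^2s_j,\qquad q_j=2^{m^5s_j}.$$
Phase $j$ consists of $6m^2r_j$ consecutive batches. We number all batches $h=0,1,\ldots$ from newest to oldest. Let $H_j\le12m^4s_j$ be the number of batches in phases $j,\ldots,m$, so that batches of phase $j$ have $h<H_j$. Then
$$\max\{k^\eta m^{H_j+1},\,r_jm^{H_j}\}\le q_j\le k^{1/m},\qquad\prod_{i>j}q_i\le2^{s_j}.\tag{6}$$
Indeed, both terms in the maximum have logarithm at most $14m^4s_j\log m\le m^5s_j$. Next, $m^5s_1\le2\eta\log k\cdot m^{6m-1}\le(\log k)/m$. Finally, $m^5\sum_{i>j}s_i\le2s_j/m$.

**Encoding the Keys.** Index the batches of phase $j$ by $[r_j]\times[6m^2]$. A word in $[6m^2]^{r_j}$ then specifies a set of $r_j$ batches. A random word agrees with a fixed word in at least $s_j$ positions with probability at most
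$$\binom{r_j}{s_j}(6m^2)^{-s_j}\le(e/6)^{s_j}<2^{-s_j}.$$
Greedy selection therefore gives $2^{s_j}$ words with pairwise agreement below $s_j=r_j/m^2$.

Let $\mathcal X=\prod_j[q_j]$ be the set of key vectors. By (6), we can assign a different word to every suffix $x_{>j}$. Let $I_j(x_{>j})$ be the corresponding set of batches.

**The Elements.** For every prefix $\pi\in\prod_{i<j}[q_i]$ and every batch $h$ of phase $j$, let
$$K_h=\left\lfloor\frac{k}{r_jm^{h+1}}\right\rfloor\ge1,$$
and let $Y_{\pi,h}$ be a separate copy of $[K_h]\times[L]^{q_j}$. Give it the uniform measure of total mass $L/r_j$. Write $\mu$ for the resulting measure on the disjoint union of these spaces.

For $i\in[K_h]$ and $a\in[q_j]$, the ground set contains the element
$$e(\pi,h,i,a)=\{(i,u)\in Y_{\pi,h}:u_a=1\},$$
whose *type* is $a$. Its measure is $1/(r_jK_h)$, so
$$m^{h+1}/k\le\mu(e(\pi,h,i,a))\le2m^{h+1}/k.\tag{7}$$

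For $x\in\mathcal X$, define
$$U_j(x)=\bigcup_{h\in I_j(x_{>j})}Y_{x_{<j},h}.$$
Let $P_j(x)$ be the part of $U_j(x)$ where $u_{x_j}=1$, and put
$$A(x)=\bigcup_j\bigl(U_j(x)\setminus P_j(x)\bigr).$$
Then $\mu(U_j(x))=L$, $\mu(P_j(x))=1$, and $\mu(A(x))=m(L-1)$.

Write $x_{-j}$ for $x$ with coordinate $j$ deleted. Different prefixes use disjoint spaces, and different suffixes share at most $r_j/m^2$ batches. Hence
$$x_{-j}\ne x'_{-j}\quad\Longrightarrow\quad\mu(U_j(x)\cap U_j(x'))\le L/m^2.\tag{8}$$

**The Utility.** We now make every set $A(x)$ worth at most $\beta$, following the truncation method of [12]. For $Z\subseteq\mathcal X$, let $A(Z)=\bigcup_{x\in Z}A(x)$. For a set $X$ of points, define
$$\Gamma(X,Z)=\mu(X\cup A(Z))-\bigl(m(L-1)-\beta\bigr)|Z|,$$
$$F(X)=\min\Bigl\{m,\ \min_{|Z|\le m}\Gamma(X,Z)\Bigr\}.$$
The utility of a set $S$ of elements is $f(S)=F(\bigcup_{e\in S}e)$.

**Lemma 1.** *If $|Z|\le2m$, then $\Gamma(X,Z)\ge\mu(X\setminus A(Z))+\beta|Z|/2$.*

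*Proof.* The case $Z=\varnothing$ is immediate. Let $z=|Z|\ge1$, and let $z_j$ be the number of distinct projections $x_{-j}$ with $x\in Z$. The Loomis–Whitney inequality [16] states that $\prod_jz_j\ge z^{m-1}$. By the AM–GM inequality,
$$\sum_jz_j\ge mz^{1-1/m}\ge z(m-\ln z).$$
In each phase $j$, choose one member of $Z$ for every projection. Each chosen member $x$ contributes the set $U_j(x)\setminus P_j(x)$ of measure $L-1$. Subtracting the pairwise intersections, which are bounded by (8), gives
$$\mu(A(Z))\ge(L-1)\sum_jz_j-m\cdot\frac{z^2}{2}\cdot\frac{L}{m^2}\ge z\bigl(m(L-1)-L\ln(2m)-L\bigr).$$
The right side equals $z(m(L-1)-\beta/2)$. Substituting this in the definition of $\Gamma$ proves the lemma. $\blacksquare$

**Lemma 2.** *The function $f$ is monotone and submodular, $f(\varnothing)=0$, and all singleton values lie in $[1/k,1]$.*

*Proof.* The function $F$ is monotone by definition and nonnegative by Lemma 1. Taking $Z=\varnothing$ gives $F(\varnothing)=0$.

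Consider point sets $X$ and $X'$. If $F(X)=m$ or $F(X')=m$, the submodular inequality follows from monotonicity and $F\le m$. Otherwise, let $Z$ and $Z'$ attain the respective minima. Since
$$(X\cap X')\cup A(Z\cap Z')\subseteq(X\cup A(Z))\cap(X'\cup A(Z')),$$
we have
$$F(X)+F(X')\ge\Gamma(X\cup X',Z\cup Z')+\Gamma(X\cap X',Z\cap Z').$$
The second term is at least $F(X\cap X')$. The first is at least $F(X\cup X')$ if $|Z\cup Z'|\le m$. If $m<|Z\cup Z'|\le2m$, it is at least $\beta m/2\ge m\ge F(X\cup X')$ by Lemma 1.

Thus $F$ is monotone and submodular, and so is its composition $f$ with the union operation. Finally, every element has $\mu(e)\le1\le\beta/2$, so Lemma 1 gives $f(\{e\})=\mu(e)$. This is at least $1/k$ by (7). $\blacksquare$

Multiplying $f$ by $k$ puts its singleton values in $[1,k]$ and changes no ratio.

*Proof of Theorem 5.* Choose $x\in\mathcal X$ uniformly. Batch $h$ of phase $j$ presents all elements $e(x_{<j},h,i,a)$ in a fixed order. The stream has length at most $q_1\sum_hk/m^{h+1}\le k^2$.

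Call batch $h$ of phase $j$ *cheap* if $h\in I_j(x_{>j})$. At the end of the stream, query the rule that equals $m^h$ on the ages of batch $h$ if that batch is cheap, and $m^{h+1}$ otherwise. Extend it as a constant to larger ages. This rule is nondecreasing.

*The optimum.* From each phase $j$, select all elements of type $x_j$ in its cheap batches. Their total aged cost is at most $\sum_jr_j\cdot k/(r_jm)=k$. Their union is $X=\bigcup_jP_j(x)$, which has measure $m$ and is disjoint from $A(x)$.

If $x'\ne x$, at most one index $j$ has $x'_{-j}=x_{-j}$. By (8), $\mu(X\cap A(x'))\le1+L/m\le2$. Lemma 1 now gives
$$\Gamma(X,Z)\ge m-2|Z|+\beta|Z|/2\ge m$$
for all $|Z|\le m$. Hence $\mathrm{OPT}=m$.

*The algorithm.* Let $S$ be the feasible set returned. Taking $Z=\{x\}$ gives
$$f(S)\le\beta+\sum_{e\in S}\mu(e\setminus A(x)).$$
We divide the sum into three parts.

1. An element outside the cheap batches has $\mu(e)\le2\hat c(e)/k$ by (7). These elements contribute at most $2$.
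2. Consider an element in a cheap batch of phase $j$ whose type is not $x_j$. Exactly a $1/L$ fraction of it has $u_{x_j}=1$, so $\mu(e\setminus A(x))\le2m\hat c(e)/(kL)$. These elements contribute at most $2m/L$.
3. Any element of $S$ from phase $j$ with type $x_j$ was in the buffer at the end of that phase. That buffer depends only on $x_{<j}$ and the algorithm's randomness, so it is independent of $x_j$. In expectation it contains at most $k^{1+\eta}/q_j$ such elements. Each has measure at most $2m^{H_j}/k$. By (6), their expected contribution is at most $2/m$ per phase.

Consequently,
$$\mathbb Ef(S)\le\beta+2m/L+4=O(\sqrt{m\ln m}).$$
The same bound holds for some fixed $x$, with the expectation taken over the algorithm's randomness alone. The loss is therefore $\Omega(\sqrt{m/\ln m})$. Since $m=\Theta(\log(1/\eta)/\log\log(1/\eta))$, the theorem follows. $\blacksquare$

A buffer of size $k^{1+o(1)}$ allows $\eta\to0$, so its loss is unbounded. A buffer of size $k$ times a polylogarithm of $k$, $\Phi$, and the stream length allows $\eta=O(\log\log k/\log k)$ on these instances. Its loss is therefore $\Omega(\sqrt{\log\log k}/\log\log\log k)$.

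## V. Conclusion

We studied RSS when knapsack costs grow with age under a rule supplied at query time. For integer costs, fixed $d$, and polynomially bounded $\Phi$, KnapAge has constant loss with every memory exponent above one, while no buffer of size $k^{1+o(1)}$ achieves constant loss. With $k\,\mathrm{polylog}\,k$ elements, the optimal loss lies between $(\log\log k)^{1/2-o(1)}$ and $O(\log\log k)$. We have not determined the exact exponent in this range, nor the best constant attainable with polynomial memory.

## References

[1] Y. Wang, Y. Li, and K.-L. Tan, "A sliding-window framework for representative subset selection," in *ICDE*, 2018.

[2] Y. Wang, Y. Li, and K.-L. Tan, "Efficient representative subset selection over sliding windows," *IEEE TKDE*, vol. 31, no. 7, 2019.

[3] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam, "Submodular optimization over sliding windows," in *WWW*, 2017.

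[4] J. Chen, H. L. Nguyen, and Q. Zhang, "Submodular maximization over sliding windows," arXiv:1611.00129, 2016.

[5] M. Hajiaghayi, D. Mittal, and M. Monemizadeh, "Optimal streaming submodular maximization over matroids and knapsacks," arXiv:2612.11684, 2026.

[6] J. Zhao, S. Shang, P. Wang, J. C. S. Lui, and X. Zhang, "Submodular optimization over streams with inhomogeneous decays," in *AAAI*, 2019.

[7] E. Cohen and M. Strauss, "Maintaining time-decaying stream aggregates," in *PODS*, 2003.

[8] V. Braverman, H. Lang, E. Ullah, and S. Zhou, "Improved algorithms for time decay streams," arXiv:1907.07574, 2019.

[9] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *KDD*, 2014.

[10] Q. Yu, E. L. Xu, and S. Cui, "Streaming algorithms for news and scientific literature recommendation: Submodular maximization with a d-knapsack constraint," arXiv:1603.05614, 2016.

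[11] V. Braverman and R. Ostrovsky, "Smooth histograms for sliding windows," in *FOCS*, 2007.

[12] M.-F. Balcan and N. J. A. Harvey, "Learning submodular functions," in *STOC*, 2011.

[13] P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni, "Composable core-sets for diversity and coverage maximization," in *PODS*, 2014.

[14] J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance, "Cost-effective outbreak detection in networks," in *KDD*, 2007.

[15] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *IPCO*, 2007.

[16] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, pp. 961–962, 1949.
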